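# Provable Rich Observation Reinforcement Learning with Moving and Occluded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when a combinatorial latent state is seen through images in which objects move and hide one another. Existing guarantees for latent factored MDPs tie each pixel to one factor in advance. We let this assignment be an unknown, arbitrary function of the whole state. The learner gets a class of patch detectors, one of which recognizes every object from some visible patch.

The sample complexity turns out to be governed by the number $\rho$ of factors that can transition randomly in the same step. With boundedly many parents and recognized patches per object, it is a polynomial whose degree grows linearly in $\rho$, and this growth is necessary. For deterministic transitions and any random initial scene, quasi-polynomially many episodes suffice with no bound on the number of recognized patches. The lower bound holds even for a *known* factored MDP in which every state bit is displayed without noise on one of sixteen known pixels. Redundant sensors alone can therefore make factored reinforcement learning exponentially hard.

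## 1 Introduction

Consider a robot that pushes boxes around a room and watches them through a camera. There are exponentially many arrangements of the boxes, but each box interacts with few others. If the positions were given, algorithms for factored MDPs would learn the task from polynomially many episodes (Kearns & Koller, 1999).

Misra et al. (2021) showed that the positions need not be given. In their Factored Block MDP, an observation consists of *atoms*, such as superpixels, and a *child function* assigns each atom to the factor that emits it. Their algorithm `FactoRL` recovers this function and then decodes one factor at a time.

That child function cannot depend on the state. When a box slides across the floor or passes behind another, however, its pixels change owner. Any pixel can then depend on every factor, and there is no fixed partition to recover. Dropping all structure is not an option, since general emissions make most latent dynamics intractable (Amortila et al., 2024). This leads to our question: *when is PAC reinforcement learning possible if the child function changes with the state?*

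**Contributions.** We define the *Layered Block MDP*, in which each factor paints a layer and an arbitrary state-dependent rule chooses the layer visible at each atom (Section 2). We prove three results (Section 5).

1. If boundedly many factors transition randomly at once, and each is recognized at boundedly many atoms, then polynomially many episodes suffice. No reachability, margin, atom dependence or emission model is needed.
2. If transitions are deterministic, then quasi-polynomially many episodes suffice under any occlusion that leaves some recognizable atom of each object visible.
3. The exponent in the first result must grow linearly with the number of random factors. This holds even if the latent MDP is known and decoding only requires selecting coordinates.

*We know of no earlier sample complexity guarantee for exploring a combinatorial latent state space through an unknown, state-dependent child function.* Appendix B covers related work and the sources of our tools.

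## 2 The Layered Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, and $s[I]$ for the entries of $s$ indexed by $I$. Throughout, $\epsilon,\delta\in(0,1/2]$.

**Definition 1.** A **Factored MDP** has states $s\in[S]^d$ with $S\ge2$, actions $a\in[A]$ and horizon $H$. Its transitions are
$$T_h(s'\mid s,a)=\prod_{i=1}^d T_{h,i}\big(s'[i]\mid s[pt_h(i)],a\big),$$
where $pt_h(i)$ lists $\kappa\ge1$ parents, possibly with repeats. The observed reward $r_h=R_h(s_h,a_h)$ is an average of at most $d$ functions into $[0,1]$, each depending on the action and $\kappa$ factors. The state $s_1$ has an arbitrary unknown distribution.

Factor $i$ is *random* at $(h,s,a)$ if $T_{h,i}(\cdot\mid s[pt_h(i)],a)$ is not a point mass. We assume that at most $\rho$ factors are random at each $(h,s,a)$. Which ones are random may vary, and randomness in $s_1$ is not counted. Thus a puzzle with a random layout and deterministic moves has $\rho=0$. If only the pushed box can slip, then $\rho=1$.

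**Definition 2.** A **Layered Block MDP** has a latent Factored MDP and observations in $\mathscr X^m$, for an arbitrary atom space $\mathscr X$. Given $s_h=s$, the following are drawn independently of one another and of the past:

- a *layer* $y_i\in\mathscr X^m$ from $q_{h,i}(\cdot\mid s[i])$, for each $i\in[d]$;
- an *owner map* $o:[m]\to[d]$, from an arbitrary distribution depending on $h$ and $s$.

The agent sees only $x_h[u]=y_{o(u)}[u]$ for $u\in[m]$. An episode ends with $x_{H+1}$.

A constant owner map gives the factored emissions of Misra et al. (2021). Showing the nearest object that covers each atom gives motion with occlusion.

The *view* at atom $u$ is the unobserved triple $(u,o(u),s[o(u)])$. There are
$$M:=mdS$$
possible views. Our upper bounds use one property of the emission process:

> **(L)** Given the state, the owner map and the past, the joint law of any set of atoms depends only on the step and on the views at those atoms.

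**Technical Assumptions.** A *label* is a pair $(i,v)\in[d]\times[S]$. A *detector* $\psi$ maps $(h,u,x[u])$ to a label, which it *reports*, or to $\bot$.

**Assumption 1** (Visibility). *There is a detector $\psi^\star$ that, almost surely under every policy, reports on $x_h$ exactly the labels $(i,s_h[i])$, $i\in[d]$, each at no more than $k$ atoms.*

For example, each object may carry $k$ landmarks, at least one of which is always visible. Taking $k=m$ removes the upper limit.

It would not be enough to assume that the whole image determines the state. Let the state hold the past actions and a flag saying whether they match a secret sequence, and let the image show only the actions. A final reward equal to the flag then takes $\Omega(A^{H-1})$ episodes to find.

**Model Class.** A *candidate* $c=(\psi^c,T^c,R^c)$ consists of a detector together with transitions and rewards as in Definition 1, with at most $\rho$ random factors.

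**Assumption 2** (Realizability). *The learner has a finite class $\mathcal C$ of candidates containing $(\psi^\star,T,R)$.*

Candidates do not describe the layers, the owner map or the initial distribution. Combining a detector class $\Psi$ with all parent sets and all tables of $b$-bit numbers gives
$$\log|\mathcal C|\le\log|\Psi|+O\big(Hd(\kappa\log d+bAS^{\kappa+1})\big).$$

Let $\phi^c_h(x)$ be the state whose labels are exactly those that $\psi^c$ reports on $x$. If there is no such state, use a fixed default. Let $V^c_h$ be the optimal value function of $(T^c,R^c)$, and fix a greedy policy for it. The policy $\pi_c$ applies this greedy policy to $\phi^c_h(x_h)$. The candidate *promises* the value $\mathrm{Val}(c)=\mathbb E\,V^c_1(\phi^c_1(x_1))$.

**Task Definition.** Let $J(\pi)$ be the expected total reward and $J^\star$ its maximum, which the true candidate promises. The learner must return a policy with $J(\pi)\ge J^\star-\epsilon$. Policies may be randomized and history dependent. We count episodes and do not restrict computation.

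## 3 Sharing Refutations between Candidates

A wrong candidate might fail only on the few states that its own policy visits. Testing candidates one at a time could then take $|\mathcal C|$ rounds. We need an experiment that refutes one candidate to constrain the others as well.

**Low-degree checks.** Fix $c$. Let $N_{i,v}(x)$ count the atoms at which it reports $(i,v)$, and let $N_i=\sum_vN_{i,v}$. Put
$$p(N)=\prod_{j=1}^k(1-N/j),\qquad \chi_{i,v}=1-p(N_{i,v}).$$
On nonnegative integers, $p$ is integer valued and vanishes exactly at $1,\dots,k$.

Call $x$ *well formed* if every factor is reported with a single value, at between $1$ and $k$ atoms. In that case $\chi_{i,v}(x)=\mathbf 1\{\phi^c_h(x)[i]=v\}$. Write $R^c_h$ as a polynomial of degree $\kappa$ in the indicators $\mathbf 1\{s[i]=v\}$, and substitute $\chi$ for them to get $\widetilde R^c_h(x,a)$.

The *checks* of $c$ at step $h$ are functions of $(x,a,r,x')=(x_h,a_h,r_h,x_{h+1})$. The *support check* is
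$$
\begin{aligned}
B_h={}&\sum_{y\in\{x,x'\}}\sum_i\Big(p(N_i(y))^2+\sum_{v\ne v'}N_{i,v}(y)N_{i,v'}(y)\Big)\\
&+\sum_i\ \sum_{(w,v):\,T^c_{h,i}(v\mid w,a)=0}N_{i,v}(x')\prod_{j\in pt^c_h(i)}N_{j,w[j]}(x)+\big(r-\widetilde R^c_h(x,a)\big)^2 .
\end{aligned}
$$
It is nonnegative. If $B_h<1$, then both observations are well formed and the decoded transition has positive probability under $c$.

There is one *coin check* for each tuple $(I,K,w,v,\bar a)$ with $|I|\le\rho$, $pt^c_h(I)\subseteq K$, $|K|\le(\kappa+1)\rho$, $w\in[S]^K$, $v\in[S]^I$ and $\bar a\in[A]$:
$$
\mathbf 1\{a=\bar a\}\prod_{j\in K}\chi_{j,w[j]}(x)\Big(\prod_{i\in I}\chi_{i,v[i]}(x')-\prod_{i\in I}T^c_{h,i}\big(v[i]\mid w[pt^c_h(i)],\bar a\big)\Big).
$$
Every check of the true candidate has mean zero given the history through $a_h$.

**Weights.** Value functions need not have low degree, so we move them into weights that depend only on *earlier* observations.

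Let $h\ge2$, and let $I_0$ be the random factors of $c$ at $(\phi^c_{h-1}(x_{h-1}),a_{h-1})$. Take any possible successor $s$ of that pair under $c$. Let $\bar a$ be its greedy action and $I$ the random factors at $(s,\bar a)$, and put $K=I_0\cup pt^c_h(I)$. For each possible successor $s'$ of $(s,\bar a)$, give the coin check $f$ with parameters $(I,K,s[K],s'[I],\bar a)$ the weight
$$g_{c,f}=V^c_{h+1}(s')/H .$$
Different pairs $(s,s')$ give different parameters. All remaining coin checks get weight zero. The *step-$h$ weights* of $c$ are these functions of the history, together with the constant $1$. At step $1$ we use only the constant.

## 4 Reinforcement Learning in Layered Block MDPsThe first algorithm tests the weights of an optimistic candidate against the checks of every candidate. Write $\hat s_h=\phi^c_h(x_h)$, and define the Bellman residual
$$\Delta^c_h=R^c_h(\hat s_h,a_h)-r_h+(T^c_hV^c_{h+1})(\hat s_h,a_h)-V^c_{h+1}(\hat s_{h+1}).$$
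Sample sizes and thresholds are set in Appendices C and D.

**Algorithm 1** `LayeRL`

1. Using uniform first actions and importance weighting, estimate $\mathrm{Val}(c)$ and $\mathbb E_{\pi_c}\Delta^c_1$ within $\epsilon/16$ for all $c$. Remove $c$ if the second estimate exceeds $\epsilon/16$ in absolute value.
2. Select the remaining $c$ with the largest estimated promise.
3. For each $h$, collect $N$ episodes that follow $\pi_c$ before step $h$ and act uniformly at step $h$. Estimate $\mathbb E[gf]$ for every step-$h$ weight $g$ of $c$ and every step-$h$ check $f$ of every candidate.
4. If all estimates involving the checks of $c$ are at most $2\zeta$ in absolute value, return $\pi_c$.
5. Otherwise remove every candidate with an estimate exceeding $\beta$ in absolute value, and go to line 2.

**Unrestricted visibility.** When $k$ is large, "some atom reports this label" has high degree. The second algorithm avoids polynomials when $\rho=0$.

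Given $x_1$ and the actions, a candidate predicts all later states and rewards by running its dynamics from $\phi^c_1(x_1)$. An episode *contradicts* it if a predicted reward is wrong, or if its reports on some $x_h$, $h\ge2$, are not exactly the labels of the predicted state.

**Algorithm 2** `LayeRL-Det`

1. Estimate every $\mathrm{Val}(c)$ within $\epsilon/8$, and set $\mathcal V=\mathcal C$.
2. Define $\pi_{\mathcal V}$ as follows. In each episode, draw $c$ uniformly from $\mathcal V$ and take its greedy actions along its predicted trajectory.
3. Run $\pi_{\mathcal V}$ for $N$ episodes, with average return $\widehat J$.
4. Remove from $\mathcal V$ every candidate that was contradicted or has estimated promise at most $\widehat J+3\epsilon/4$.
5. If $\mathcal V\ne\emptyset$, go to line 2. Otherwise return the policy with the largest $\widehat J$.

A candidate may lose sight of an object precisely when its own plan is executed. The analysis fills in these missing reports. One view certifies that $s[i]=v$, and one view certifies that $s[i]\ne v$. Short certificates on both sides yield a low-rank completion of the reports. We show that the completion obeys most candidates' dynamics even on their own trajectories.

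## 5 Theoretical Analysis and Discussion

**Theorem 1** (Upper Bound). *Under Assumptions 1 and 2, with probability at least $1-\delta$, `LayeRL` returns an $\epsilon$-optimal policy after*
$$M^{O(\kappa k(\rho+1))}\cdot\mathrm{poly}(A,H,1/\epsilon)\cdot\log(|\mathcal C|/\delta)$$
*episodes.*

**Theorem 2** (Unrestricted Visibility). *Under Assumptions 1 and 2, with $\rho=0$ and any $k$, with probability at least $1-\delta$, `LayeRL-Det` returns an $\epsilon$-optimal policy after*
$$M^{O(\kappa\log M)}\cdot\mathrm{poly}\big(A,H,1/\epsilon,\log(|\mathcal C|/\delta)\big)$$
*episodes.*

**Theorem 3** (Lower Bound). *Let $n\ge2$ be a power of two and let $Q=2^b$, $b\ge1$. There is a single Factored MDP with a deterministic start, $S=A=\kappa=2$, $\rho=n$ and $d,H\le(nb)^{O(1)}$, together with $Q^n$ deterministic layered emission processes on $m\le dQ^4$ binary atoms, such that:*

1. *In each process, every factor is displayed verbatim on a fixed atom, which belongs to a known list of at most $Q^4$ atoms. Assumptions 1 and 2 hold with $k=1$ and $|\mathcal C|\le Q^n$.*
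2. *Any algorithm that returns a $1/4$-optimal policy with probability at least $1/2$ under each process needs at least $Q^n/4-1$ episodes, even if it knows the latent MDP and the family.*

**Discussion.** For fixed $n$ and large $b$ we have $M\le Q^7$, so Theorem 3 gives $\Omega(M^{\rho/7})$. For constant $\kappa$ and $k$, the exponent in Theorem 1 is therefore optimal up to a constant factor. In this regime $d$, $H$ and $\log|\mathcal C|$ are polylogarithmic in $m$. Hence the logarithmic dependence on $m$ achieved by `FactoRL` is impossible here.

Taking $b=1$ gives $m\le16d$ and a lower bound of $2^{d^{\Omega(1)}}$. The observation is then just the state together with at most $15d$ redundant bits. So neither linear decodability nor a noiseless pure child for every factor makes factored dynamics learnable.

The hard instance is a combination lock. Displaying the lock's intermediate calculations would normally reveal the combination a piece at a time. We randomize the calculation so that every intermediate bit can be explained using only four blocks of the secret. A few extra atoms can then display a consistent calculation for every possible secret at once. The explanation for a wrong secret fails only when that secret is guessed. Even then, its only defect is that $n$ supposedly independent coins have even parity.

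**Comparison with `FactoRL`.** That algorithm allows any $\rho$, decodes from entire groups of atoms, and is oracle efficient. It needs a state-independent child function, and its bound depends on margin, reachability and atom dependence parameters. We remove these requirements, but we need recognition from single atoms, and our guarantees are only statistical. Neither result contains the other.

**Conclusion.** Provable exploration survives arbitrary reassignment of atoms to factors, at a price set by the number of simultaneous random transitions. Two questions remain open. We do not know whether the $\log M$ in Theorem 2 is necessary. Also, the owner map in Theorem 3 is not produced by a depth ordering, so that special case may admit a better bound.

## References

- Aho, Ullman, Yannakakis. On notions of information transfer in VLSI circuits. STOC, 1983.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. NeurIPS, 2024.
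- Applebaum, Ishai, Kushilevitz. Cryptography in NC⁰. SIAM J. Comput., 2006.
- Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.
- Ben-Or, Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
- Daniel et al. Latent particle world models. arXiv:2603.04553, 2026.
- Demaine et al. Picture-hanging puzzles. Theory Comput. Syst., 2014.
- Du et al. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
- Du et al. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- Guo, Brunskill. Sample efficient feature selection for factored MDPs. arXiv, 2017.
- Jiang et al. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Kearns, Koller. Efficient reinforcement learning in factored MDPs. IJCAI, 1999.
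- Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
- Misra, Henaff, Krishnamurthy, Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- Misra, Liu, Jin, Langford. Provable rich observation reinforcement learning with combinatorial latent states. ICLR, 2021.
- Razborov. Lower bounds on the monotone complexity of some Boolean functions. Dokl. Akad. Nauk SSSR, 1985.
- Russo, Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Strehl, Diuk, Littman. Efficient structure learning in factored-state MDPs. AAAI, 2007.
- Sun et al. Model-based RL in contextual decision processes. COLT, 2019.
- Veerapaneni et al. Entity abstraction in visual model-based reinforcement learning. CoRL, 2020.

## Appendix Organization

Appendix A collects notation and Appendix B discusses related work. Appendices C, D and E prove Theorems 1, 2 and 3. Appendix F proves three supporting lemmas.

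## A Notations

| Notation | Description |
|---|---|
| $d,S,\kappa$ | Factors, values per factor, parents per factor |
| $m,\ M=mdS$ | Atoms and possible views |
| $\rho$ | Bound on the random factors in one transition |
| $k$ | Bound on the atoms reporting one factor |
| $\phi^c,V^c,\pi_c$ | Decoder, value function and policy of candidate $c$ |

The *rank* of a function of two arguments is the least number of terms $f(c)g(\sigma)$ that sum to it. A *rectangle* is a product set.

## B Related Work

Block MDP algorithms allow general emissions but scale with the number of latent states (Du et al., 2019; Misra et al., 2020). Misra et al. (2021) give the closest upper bound. Amortila et al. (2024) give the closest lower bound, which also has a known latent MDP, but uses decoders that do more than select coordinates. Their positive result depends on pushforward coverability, which can be $S^d$ here even when $\rho=0$.

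Work on structure learning and feature selection assumes that the observed variables themselves form a factored MDP (Strehl et al., 2007; Guo & Brunskill, 2017). Theorem 3 shows that assuming this only for a sufficient subset of the variables is not enough. Object-centric world models address motion and occlusion empirically (Veerapaneni et al., 2020; Daniel et al., 2026).

The outer loop of Algorithm 1 is optimistic elimination with a bilinear structure (Jiang et al., 2017; Sun et al., 2019; Du et al., 2021). Theorem 2 uses the protocol of Aho et al. (1983), a decoupling step in the spirit of Russo & Van Roy (2016), and gate-by-gate approximation as in Razborov (1985).

Theorem 3 uses commutator programs (Barrington, 1989; Ben-Or & Cleve, 1992) and their randomization by Kilian (1988). It also uses the cancellation property of picture-hanging words (Demaine et al., 2014), and a variant of the chained parity encoding of Applebaum et al. (2006). The local contraction in Lemma 4, and its use to hide a state among redundant sensors, are new to our knowledge.

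## C Theoretical Analysis of `LayeRL`

Put $D=(\kappa+2)(\rho+2)k$. Let $\mathbb E_{\pi,h}$ denote expectation when $\pi$ is followed before step $h$ and $a_h$ is uniform.

**Lemma 1** (Bilinear Form). *There is an explicit $\Gamma=(AH)^{O(1)}M^{O(D)}$ with the following properties. Each candidate has at most $\Gamma$ checks, each bounded by $\Gamma$ in absolute value. For every step-$h$ check $f$ and every $g(x_{1:h-1},a_{1:h-1})\in[0,1]$,*
$$\mathbb E_{\pi,h}[gf]=\langle X(\pi,h,g),W(f)\rangle .$$
*The vectors have dimension and Euclidean norm at most $\Gamma$, and vectors belonging to different steps are orthogonal.*

*Proof.* Counting parameter tuples bounds the number of checks. Each check expands into monomials
$$\mathbf 1\{a_h=a\}\,r_h^{\,j}\prod_{l}\mathbf 1\{\psi^c(h_l,u_l,x_{h_l}[u_l])=\ell_l\},$$
with $j\le2$, $h_l\in\{h,h+1\}$ and at most $D$ terms in the product. The absolute values of the coefficients sum to at most $AM^{O(D)}$.

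Condition on the history before $x_h$, on $s_h,a_h,s_{h+1}$, and on both owner maps. This fixes $g$ and $r_h$. Since $a_h$ is uniform, $x_h$ and $x_{h+1}$ are independent under this conditioning and retain their emission laws. By (L), the conditional mean of the product is a number in $[0,1]$ determined by the monomial and the views at its atoms.

Index coordinates by $h$, $a$, $j$ and a set of at most $D$ views, each marked with step $h$ or $h+1$. The corresponding entry of $X(\pi,h,g)$ is
$$\mathbb E_{\pi,h}\big[g\,\mathbf 1\{a_h=a\}\,r_h^{\,j}\,\mathbf 1\{\text{these views occur}\}\big],$$
and its entries for other steps are zero. The vector $W(f)$ collects the coefficients times the conditional means. There are at most $3AH(2M+1)^D$ coordinates, and the norm bounds follow. ∎

**Lemma 2** (Checks Control the Value). *Let $\zeta\le1$. Suppose $|\mathbb E_{\pi_c,h}[gf]|\le3\zeta$ for all $h$ and all step-$h$ weights and checks of $c$. Then for $h\ge2$,*
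$$|\mathbb E_{\pi_c}\Delta^c_h|\le17A^2H\Gamma^2\sqrt\zeta .$$

*Proof.* Let $Y=\mathbf 1\{a_h=\pi_c(x_h)\}$. Then $\mathbb E_{\pi_c}\Delta^c_h=A\,\mathbb E_{\pi_c,h}[Y\Delta^c_h]$, and $|\Delta^c_h|\le H$.

Let $G=\{B_{h-1}<1,\ B_h<1\}$. Markov's inequality, with importance weighting at step $h-1$, gives
$$\mathbb P_{\pi_c,h}(\text{not }G)\le3A\zeta+3\zeta\le6A\zeta .$$

On $G$, the state $\hat s_h$ is one of the successors $s$ used to define the weights. These successors differ on $I_0\subseteq K$, so only checks with $s=\hat s_h$ contribute to $\sum_fg_{c,f}f$. They vanish if $Y=0$. If $Y=1$, then $\hat s_{h+1}$ is a possible successor of $(s,\bar a)$, and the check for $(s,s')$ equals $\mathbf 1\{\hat s_{h+1}=s'\}-T^c_h(s'\mid s,\bar a)$. Hence on $G$,
$$Y\Delta^c_h=Y\big(R^c_h(\hat s_h,a_h)-r_h\big)-H\sum_fg_{c,f}f .$$

On $G$ the first term is at most $\sqrt{B_h}$ in absolute value. The second term has mean at most $3H\Gamma\zeta$ in absolute value, and is always bounded by $H\Gamma^2$. Therefore
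$$|\mathbb E_{\pi_c}\Delta^c_h|\le A\big(\sqrt{3\zeta}+3H\Gamma\zeta+6A\zeta(H\Gamma^2+H)\big)\le17A^2H\Gamma^2\sqrt\zeta .\qquad∎$$

**Setting Hyperparameters.** Let $\zeta=(\epsilon/(34A^2H^2\Gamma^2))^2$. Choose $n=O(\Gamma\log(\Gamma/\zeta))$ with $3^n>(1+4n\Gamma^4/\zeta^2)^\Gamma$, and let $\beta=\zeta/(4\sqrt n)$. Take $N=\Theta(\Gamma^2\beta^{-2}\log(n\Gamma|\mathcal C|/\delta))$. Line 1 uses $O(A^2H^2\epsilon^{-2}\log(|\mathcal C|/\delta))$ episodes.

**Proof of Theorem 1.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, line 1 is accurate and all estimates in the first $n$ rounds have error at most $\beta$. Assume this event. The true candidate is then never removed.

If round $j$ does not return, some weight and check of its selected candidate give vectors with $|\langle X_j,W_j\rangle|\ge\zeta$. That candidate survived all earlier rounds, so $|\langle X_i,W_j\rangle|\le2\beta=\zeta/(2\sqrt n)$ for $i<j$. By Lemma 6, this cannot happen in all of the first $n$ rounds.

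The returned candidate satisfies $\mathrm{Val}(c)\ge J^\star-\epsilon/8$, $|\mathbb E_{\pi_c}\Delta^c_1|\le\epsilon/8$ and the hypothesis of Lemma 2. Telescoping gives
$$\mathrm{Val}(c)-J(\pi_c)=\sum_{h=1}^H\mathbb E_{\pi_c}\Delta^c_h\le\epsilon/8+\epsilon/2 .$$
Thus $\pi_c$ is $\epsilon$-optimal. The rounds use at most $nHN$ episodes. ∎

## D Theoretical Analysis of `LayeRL-Det`

Put $\mathsf r_0=(2M+1)^{1+\log_2M}$ and $\mathsf r=2A(dS\,\mathsf r_0)^\kappa$.

**Lemma 3** (A Consistent Mixture Keeps Its Promise). *Let $\eta_0>0$. Suppose a uniform candidate from $\mathcal V$ is contradicted by an independent episode of $\pi_{\mathcal V}$ with probability at most $\eta_0$. Then*
$$J(\pi_{\mathcal V})\ge\mathbb E_{c\sim\mathcal V}\mathrm{Val}(c)-7H^2M^2\sqrt{2m\mathsf r\eta_0}.$$

*Proof.* The *record* $\sigma$ of an episode consists of $x_1$ and all states, owner maps and actions. Under the *joint law* of $(c,\sigma)$, candidate $c$ generates the episode. Under the *product law*, it is drawn independently. The two laws have the same marginals. Actions ignore $x_2,x_3,\dots$, so given $\sigma$ these observations retain their emission laws.

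*Step 1: certificates.* A view $\nu$ *certifies* label $\ell$ for $c$ at step $h$ if $\psi^c$ reports $\ell$ on an atom with this view with probability at least $1/(2m)$. This is well defined by (L).

For $2\le h\le H+1$, call $(c,\sigma)$ *clean at $h$* if both of the following hold:

- the prediction of $r_{h-1}$ by $c$ is correct;
- the labels certified by the step-$h$ views of $\sigma$ are exactly those of the predicted state.

A pair that is unclean at some step yields a contradiction with conditional probability at least $1/(2m)$. Indeed, a wrong reward is always seen. An extra certified label is reported with probability at least $1/(2m)$. An uncertified label is reported with probability less than $1/2$, by a union bound over atoms. Thus the product probability of being unclean at some step is at most $\eta_1:=2m\eta_0$.

*Step 2: removing conflicts.* Fix a step $h\ge2$ and two views $\nu,\nu'$, possibly equal. Consider the candidates for which these views certify two different values of one factor. Consider also the records containing both views at step $h$. Every pair from these two sets is unclean, so one of the sets has probability at most $\sqrt{\eta_1}$. Discard that set, for the analysis only.

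After doing this for all $(h,\nu,\nu')$, the joint probability that $c$ or $\sigma$ has been discarded is at most $HM^2\sqrt{\eta_1}$.

*Step 3: completion.* Restrict to the retained candidates and records, and fix $h\ge2$ and a label $(i,v)$. Each view $\nu$ defines a positive rectangle
$$\{c:\nu\text{ certifies }(i,v)\}\times\{\sigma:\nu\text{ occurs at step }h\}.$$
It also defines a negative rectangle, in which $\nu$ instead certifies $(i,v')$ for some $v'\ne v$. By Step 2, positive and negative rectangles are disjoint.

Lemma 7 gives a Boolean function $L_{h,i,v}(c,\sigma)$ of rank at most $\mathsf r_0$ that separates them. If the pair is clean at $h$, then $L_{h,i,v}$ indicates whether the predicted value of factor $i$ is $v$.

*Step 4: the completion follows the dynamics.* For $2\le h\le H$, define the *transition defects*
$$L_{h+1,i,v}-\sum_{K\in[d]^\kappa}\sum_{w\in[S]^\kappa}\sum_{a}\mathbf 1\{pt^c_h(i)=K\}\,T^c_{h,i}(v\mid w,a)\,\mathbf 1\{a_h=a\}\prod_{j=1}^\kappa L_{h,K_j,w_j}.$$
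Similarly, expand $R^c_h$ in products of $\kappa$ state indicators, substitute $L_h$, and subtract the result from $r_h$. This gives the *reward defect*. Set all defects to zero when $c$ or $\sigma$ is discarded.

There are at most $2HM$ defects. Rank is subadditive, and submultiplicative under pointwise products, so each defect has rank at most $\mathsf r$. Each vanishes on pairs that are clean at every step. By Lemma 8, the joint probability that some defect is nonzero is at most $4HM\sqrt{\mathsf r\eta_1}$.

*Step 5: the first transition.* Cleanliness at step $2$ depends only on $c,x_1,s_1,a_1$ and the second owner map. Under both laws, $c$ is independent of $(x_1,s_1)$.

Let $\alpha=\sqrt{\eta_1/A}$. The first actions that $\pi_{\mathcal V}$ takes with probability less than $\alpha$ given $x_1$ have total probability at most $A\alpha$. On the other actions, the joint law of these variables has density at most $1/\alpha$ relative to the product law. So the joint probability of being unclean at step $2$ is at most $A\alpha+\eta_1/\alpha=2\sqrt{A\eta_1}$.

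The exceptional events in Steps 2, 4 and 5 have total joint probability at most $7HM^2\sqrt{\mathsf r\eta_1}$. Outside them, $r_1$ is predicted correctly and $L_2$ encodes the predicted state. The transition defects vanish, so by induction every $L_h$ encodes the predicted state. The reward defects vanish, so every reward is predicted correctly. The return therefore equals $V^c_1(\phi^c_1(x_1))$. Both quantities lie in $[0,H]$, which proves the claim. ∎

**Proof of Theorem 2.** Choose $\eta$ so that $7H^2M^2\sqrt{4m\mathsf r\eta}=\epsilon/4$. Then $\eta\le\epsilon/(8H)$. Put
$$n=1+\lceil\eta^{-1}\ln|\mathcal C|\rceil,\qquad N=\Theta\big((\eta^{-1}+H^2\epsilon^{-2})\log(n|\mathcal C|/\delta)\big).$$
With probability at least $1-\delta$, line 1 is accurate and two statements hold in each of the first $n$ rounds. First, $\widehat J$ has error at most $\epsilon/8$. Second, every candidate whose probability of contradiction exceeds $\eta$ is contradicted.

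We claim that each round removes at least an $\eta$ fraction of $\mathcal V$. This is immediate if that fraction has contradiction probability above $\eta$. Otherwise Lemma 3 applies with $\eta_0=2\eta$, and gives $\mathbb E\,\mathrm{Val}(c)\le J(\pi_{\mathcal V})+\epsilon/4$. By Markov's inequality, at least an $\epsilon/(8H)$ fraction then has $\mathrm{Val}(c)\le J(\pi_{\mathcal V})+\epsilon/2$. Line 4 removes those candidates. Hence the algorithm stops within $n$ rounds.

The true candidate is never contradicted, so it is removed in a round with $\widehat J\ge J^\star-7\epsilon/8$. The returned policy has an estimate at least this large, and is therefore $\epsilon$-optimal. Since $\mathsf r=A\,M^{O(\kappa\log M)}$, the episode bound follows. ∎

## E Lower Bound

The emission processes are indexed by a secret $c=(c_1,\dots,c_n)$ with $c_i\in\{0,1\}^b$. Arithmetic on bits and matrices is over $\mathbb F_2$.

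### E.1 A word that can be contracted locally

Let $\mathbb G$ be the group of upper triangular matrices with unit diagonal, with rows and columns indexed by $0,\dots,n+1$. For $i<j$, let $E_{i,j}(x)$ be the identity with $x$ added in entry $(i,j)$. Each such matrix is its own inverse, and for $i<j<l$,
$$E_{i,j}(x)E_{j,l}(y)E_{i,j}(x)E_{j,l}(y)=E_{i,l}(xy).\tag{1}$$
Write $X(x)=E_{0,1}(x)$.

Define words over $[n]$ recursively, with a bar denoting reversal. Set $P_{\{l\}}=l$. If a dyadic interval $I$ has halves $I'$ and $I''$, set
$$P_I=P_{I'}P_{I''}\overline{P_{I'}}\;\overline{P_{I''}}.$$
The word $P=P_{[n]}$ has length $n^2$. For $e\in\{0,1\}^n$, obtain the sequence of matrices $P(e)$ by replacing each $l$ with $E_{l,l+1}(e_l)$. By (1), its product is $E_{1,n+1}(\prod_le_l)$.

Call a word *reducible* if repeatedly deleting two adjacent equal symbols can empty it. Any word followed by its reversal is reducible. Moreover, deleting all occurrences of any one symbol makes $P$ reducible. By induction, the two subwords containing that symbol reduce to nothing, leaving a word followed by its reversal.

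For $e,z\in\{0,1\}^n$, define the sequence
$$g(e,z)=\big(X(z_1),\dots,X(z_n),\ P(e),\ X(z_1),\dots,X(z_n),\ \overline P(e)\big).$$
We call its entries *letters*. By (1), their product is
$$E_{0,n+1}\Big(\prod_le_l\cdot\sum_lz_l\Big).\tag{2}$$
A *move* at position $j$ by $Y\in\mathbb G$ replaces $(g_j,g_{j+1})$ with $(g_jY,Y^{-1}g_{j+1})$. It preserves the product.

Let $\omega_0=(\bar p,t,\xi)$, where $\bar p,t\in(\{0,1\}^b)^n$ and $\xi\in\{0,1\}^n$. With $\xi_{n+1}=\xi_1$, put
$$e_i=\mathbf 1\{t_i=\bar p_i+c_i\},\qquad z_i=\xi_i+e_i\xi_{i+1}.\tag{3}$$

**Lemma 4** (Local Contraction). *There are $O(n^5)$ positions $j_\tau$ and sets $K_\tau\subseteq[n]$ with $|K_\tau|\le4$, depending only on $n$, and matrices $Y_\tau(\omega_0,c)$, such that the following holds for all $(\omega_0,c)$. Under (3), the successive moves $(j_\tau,Y_\tau)$ turn every letter of $g(e,z)$ into the identity. The matrix $Y_\tau$ and the two letters on which it acts depend on $c$ only through $c[K_\tau]$.*

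*Proof.* A *sweep* by $Y$ from $j$ to $j'$ performs moves by $Y$ at $j,\dots,j'-1$. It multiplies $g_j$ by $Y$ on the right, multiplies $g_{j'}$ by $Y^{-1}$ on the left, and conjugates the letters between them. Suppose $Y^2$ is the identity, both end letters equal $Y$, and only identities lie between them. Then the sweep erases both end letters, and repeating it restores them.

Write $z_i=\theta_i+\lambda_i$, where
$$\theta_i=\xi_i+\xi_{i+1},\qquad\lambda_i=(1+e_i)\xi_{i+1}.$$
The $\theta_i$ do not depend on $c$ and sum to zero. Also, $\lambda_i=1$ implies $e_i=0$. For $i=1,\dots,n$, perform the following round.

1. Follow a fixed reduction of $P$ with symbol $i$ deleted. Whenever it cancels two copies of $l$, sweep between the corresponding positions of $P(e)$ by $E_{l,l+1}(\lambda_ie_l)$.
2. Sweep by $X(\lambda_i)$ from the $i$th letter of the first $X$ block to the $i$th letter of the second.
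3. Repeat the sweeps of part 1 in reverse order.

If $\lambda_i=0$, nothing changes. If $\lambda_i=1$, the letters of $P(e)$ with symbol $i$ are identities, so part 1 erases all of $P(e)$. In part 2, every intervening letter then commutes with $X(1)$. Part 3 restores $P(e)$. In both cases, the only net effect is to replace the two letters $X(z_i)$ by $X(\theta_i)$.

After all rounds, erase each $X$ block by moving at its $l$th position by $X(\theta_1+\dots+\theta_l)$, for $l=1,\dots,n-1$. What remains is $P(e)$ followed by identities and $\overline P(e)$. Cancel these from the middle outwards, using sweeps by $E_{l,l+1}(e_l)$.

There are $O(n^3)$ sweeps of $O(n^2)$ moves each, at positions depending only on $n$. It remains to check locality. Let $\iota(j)$ be the block of $c$ on which the initial letter at position $j$ depends. Between sweeps of round $i$, that letter depends on $c$ only through $c_i$ and $c_{\iota(j)}$. A sweep's matrix depends only on $c_i$ and at most one further block $c_l$. Hence $K_\tau=\{i,l,\iota(j_\tau),\iota(j_\tau+1)\}$ suffices. In the final cancellations, the same set without $i$ suffices. ∎

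### E.2 The latent MDP

The factors are write-once binary registers, initially zero. At each step, a prescribed register receives a fair coin, the current action, or a Boolean function of two earlier registers. The one exception is stage 3 below, which writes $n$ coins at once. All other registers keep their values. The program does not depend on $c$.

1. Draw a target $p\in(\{0,1\}^b)^n$ bit by bit. Then read a guess $t$ from $nb$ actions.
2. Compute each $e_i=\mathbf 1\{t_i=p_i\}$ from $(t_i,p_i)$.
3. Draw $z\in\{0,1\}^n$ uniformly in one step.
4. Write down the letters $G=g(e,z)$.
5. For each $\tau$, draw $Z_\tau\in\mathbb G$ uniformly, one entry at a time, in order of increasing distance from the diagonal. Apply the move $(j_\tau,Z_\tau)$ to $G$. Use a circuit whose inputs are $Z_\tau$ and the two affected letters, and store the results in new registers.
6. Multiply the final letters. The last reward is entry $(0,n+1)$ of the product, and all earlier rewards are zero.

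Multiplication and inversion in $\mathbb G$ have polynomial-size circuits. So $d,H\le(nb)^{O(1)}$, $\kappa=2$ and $\rho=n$.

Call an episode a *hit* if $t=p$. By (2), the reward is zero without a hit and is a fair bit given a hit. Since the target will be visible, $J^\star=1/2$.

### E.3 The emission processes

We express the program's coins in terms of $c$ and a *public string* $\omega$. This string lists $\bar p$, $t$, $\xi$, and then the entries of one matrix $\Lambda^{(\tau)}\in\mathbb G$ per move, in the order used for $Z_\tau$.

Set $p=\bar p+c$ and define $z$ by (3). Maintain a *mask* $\Lambda_j$ at each boundary of the sequence, including both ends, all initially the identity. At move $\tau$, with $j=j_\tau$, set
$$Z_\tau=\Lambda_j^{-1}\,Y_\tau(\omega_0,c)\,\Lambda^{(\tau)},\tag{4}$$
and then replace $\Lambda_j$ by $\Lambda^{(\tau)}$.

**Lemma 5** (Local Description of the Registers).

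*(i) With these coins, each register $w$ receives a value $F_w(\omega,c[K_w])$, where $K_w$ is a fixed list of four indices. The function $F_w$ uses only the part of $\omega$ up to the step at which $w$ is written.*

*(ii) Given the past, the map from a step's new public bits to its new coins is a bijection, except at stage 3 of a hit.*

*Proof.* (i) In stages 1–4, each register depends on at most one block of $c$. For stage 5, let $g$ be the sequence of Lemma 4 after the same number of moves. We claim that
$$G_j=\Lambda_{j-1}^{-1}g_j\Lambda_j\quad\text{for all }j.$$
This holds initially. It is preserved because, for $j=j_\tau$, equation (4) gives
$$G_jZ_\tau=\Lambda_{j-1}^{-1}(g_jY_\tau)\Lambda^{(\tau)},\qquad Z_\tau^{-1}G_{j+1}=(\Lambda^{(\tau)})^{-1}(Y_\tau^{-1}g_{j+1})\Lambda_{j+1}.$$
The masks do not depend on $c$. By Lemma 4, the inputs to the circuit for move $\tau$ depend on $c$ only through $c[K_\tau]$. The same is therefore true of its registers. After the last move, $G_j=\Lambda_{j-1}^{-1}\Lambda_j$, so stage 6 does not depend on $c$ at all. Pad shorter index lists with ignored entries.

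For the timing claim, write $U=\Lambda_j^{-1}Y_\tau$, which is determined before move $\tau$ begins. Then
$$Z_\tau[i,i']=\Lambda^{(\tau)}[i,i']+\sum_{i<l\le i'}U[i,l]\,\Lambda^{(\tau)}[l,i'].\tag{5}$$
The entries of $\Lambda^{(\tau)}$ in the sum are on the diagonal or closer to it than $[i,i']$, so they are already determined.

(ii) This is clear in stage 1, and follows from (5) in stage 5. In stage 3 without a hit, some $e_l$ is zero, so $\xi_l=z_l$. Equation (3) then determines $\xi_{l-1},\xi_{l-2},\dots$ around the cycle. ∎

There is one atom $(w,\gamma)$ for each register $w$ and each $\gamma\in(\{0,1\}^b)^4$. Emission process $c$ acts on a state $s$ at a given step as follows.

- If the guess is complete and is a hit, or if $s$ is unreachable, atom $(w,c[K_w])$ shows $s[w]$ and all other atoms show zero.
- Otherwise, recover the current prefix of $\omega$ from the coins and actions stored in $s$, using Lemma 5(ii). Atom $(w,\gamma)$ shows $F_w(\omega,\gamma)$ if $w$ has been written, and zero if it has not.

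By Lemma 5(i), atom $(w,c[K_w])$ always shows $s[w]$.

To express this in the form of Definition 2, add two constant factors that paint all zeros and all ones, and give each one extra atom of its own. Register $w$ paints its value everywhere and owns only $(w,c[K_w])$. Every remaining atom is owned by the constant factor of the required color. The detector reports each factor from its designated atom and outputs $\bot$ elsewhere. This proves part 1 of Theorem 3.

### E.4 Wrapping up the proof

Define a reference environment that does not depend on $c$. It draws the public bits independently and uniformly, except that $t$ comes from the actions. It shows $F_w(\omega,\gamma)$ on the atoms of written registers and zero on those of unwritten ones. It also shows the two constant atoms, and always pays zero.

Couple this environment to environment $c$ by deriving the coins from $(\omega,c)$. By Lemma 5(ii), the coins have the correct conditional law until the first hit. Up to that point, the observations and rewards in the two environments are identical. So the probability of a hit within $N+1$ episodes in environment $c$ equals the reference probability that $t+\bar p=c$ in one of those episodes.

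Each reference episode produces just one value of $t+\bar p$. Averaged over the $Q^n$ secrets, the probability of a hit is therefore at most $(N+1)/Q^n$.

Suppose a learner meets the guarantee using $N$ episodes, and run its output policy for one more episode. A $1/4$-optimal policy hits with probability at least $1/2$. The overall hit probability is thus at least $1/4$ for every $c$, which gives $N\ge Q^n/4-1$. ∎

## F Supporting Results

**Lemma 6** (Elliptical Potential). *Let $X_j,W_j$, $j\in[n]$, have dimension and norm at most $\Gamma$. Suppose $|\langle X_j,W_j\rangle|\ge\zeta$, and $|\langle X_i,W_j\rangle|\le\zeta/(2\sqrt n)$ for $i<j$. Then $3^n\le(1+4n\Gamma^4/\zeta^2)^\Gamma$.*

*Proof.* Let $\Sigma_j=\frac{\zeta^2}{4\Gamma^2}I+\sum_{i<j}X_iX_i^\top$. Then $W_j^\top\Sigma_jW_j\le\zeta^2/2$. Cauchy–Schwarz gives $X_j^\top\Sigma_j^{-1}X_j\ge2$, so $\det\Sigma_{j+1}\ge3\det\Sigma_j$. Every eigenvalue of $\Sigma_{n+1}$ is at most $\zeta^2/(4\Gamma^2)+n\Gamma^2$. Comparing $\det\Sigma_{n+1}$ with $\det\Sigma_1$ gives the claim. ∎

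**Lemma 7** (Aho et al., 1983). *Suppose each of $M$ positive rectangles is disjoint from each of $M$ negative rectangles. Then there is a Boolean matrix of rank at most $(2M+1)^{1+\log_2M}$ that equals $1$ on the positive rectangles and $0$ on the negative ones.*

*Proof.* We include the argument because our rectangles need not cover the matrix. Two players hold a row and a column. All negative rectangles start *live*. If none is live, they output $1$.

Otherwise, the row player names the first positive rectangle that contains her row and shares a row with at most half of the live rectangles. Only those live rectangles remain live. If she cannot, the column player tries the same with columns. If neither can, they output $0$.

A negative rectangle containing the input always stays live, so the output is $0$. A positive rectangle containing the input is disjoint from each live rectangle in its rows or in its columns. So one player can always proceed, and the output is $1$.

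There are at most $1+\log_2M$ rounds, each with at most $2M+1$ outcomes. The inputs producing a given transcript form a rectangle, which gives the rank bound. ∎

**Lemma 8** (Decoupling). *Let $(c,\sigma)$ be jointly distributed, and let $F$ have rank at most $\mathsf r$. If $F\ne0$ with probability at most $\eta>0$ under the product of the marginals, then $F\ne0$ with probability at most $2\sqrt{\mathsf r\eta}$ under the joint law.*

*Proof.* Let $p$ be the joint probability, and draw $n$ independent pairs $(c_j,\sigma_j)$ from the joint law. Select $j$ if $F(c_j,\sigma_j)\ne0$ and $F(c_i,\sigma_j)=0$ for all $i<j$. The selected indices form a nonsingular triangular submatrix, so there are at most $\mathsf r$ of them. Taking expectations gives $np\le\mathsf r+\binom n2\eta$. Now set $n=\lceil\sqrt{\mathsf r/\eta}\,\rceil$. ∎
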